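\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\enet}{\varepsilon_{\scriptscriptstyle\mathrm{NN}}}

\begin{document}

\title[One Energy Estimate for Picard Iterations]{One Energy Estimate for Picard Iterations of McKean--Vlasov FBSDEs With Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the whole-interval error bounds of Antunes, Saporito and Jaimungal for Picard iterations of McKean--Vlasov forward--backward stochastic differential equations (MV-FBSDEs) with common noise. The forward and backward bounds, for both the exact and the inexact solver, follow from one energy estimate that can be read from either end of an interval. No stability theory for FBSDEs and no induction over subintervals is needed. The argument also sharpens the bounds. On a grid of $N$ cells of length $h$, the multiplier of the iteration improves from order $h$ to order $h^2$, and the amplification of the network error, previously exponential in $N$, becomes independent of $N$.
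\end{abstract}

\maketitle

\section{Introduction}

Equilibria of mean-field games with common noise are described by MV-FBSDEs, in which a forward state and a backward process interact with each other and with the conditional law of the state. A Picard iteration separates these interactions by updating the state, its law and the backward process in turn. Antunes, Saporito and Jaimungal \cite{ASJ} implement such an iteration with neural networks when the law enters through an elicitable statistic. Their main theoretical result bounds the error over the whole horizon by a geometric term and the accumulated errors at the points of a time grid. They prove it for an exact solver \cite[Theorems 3 and 5]{ASJ} and extend it to inexact networks \cite[Theorems 7 and 9]{ASJ}.

This paper derives all four theorems from one elementary lemma. Three errors have to be controlled: that of the forward iterate, that of the backward iterate, and the gap between the exact and inexact forward iterates. Each is an It\^o process whose drift is bounded by a multiple of the size of the process and its volatility, plus a source term. The second moment of such a process satisfies a differential inequality in which the direction of time is just a sign. Used on the cells of the grid, this inequality gives the bounds for the exact solver. Used once on $[0,T]$, it gives the bounds for the inexact solver. From stochastic analysis we need only It\^o's formula, It\^o's isometry and Doob's $L^2$ inequality.

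\subsection{Related literature}
The proof in \cite{ASJ}, the only earlier one known to us, imports two a priori estimates from the proof of a stability theorem for FBSDEs in a random environment \cite[Vol.~II, Theorem 1.45]{CD}. It applies them to a sub-problem on each cell and solves one recursion per cell. A further induction \cite[Lemma 6]{ASJ} passes the network error from cell to cell and loses a constant factor at each step. We keep from \cite{ASJ} the boundary errors, the synchronous coupling, the substitution of the backward bound into the forward one, and the comparison of inexact with exact iterates. We replace the two imported estimates by one short computation, work with a single summed recursion, and remove the induction over cells.

The technique of that computation, It\^o's formula with an exponential weight, is classical. See El Karoui, Peng and Quenez \cite{EPQ} for backward equations and Pardoux and Tang \cite{PT} for coupled systems. We arrange it so that it covers both directions of time and intervals of every length at once.

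Picard schemes for coupled systems are analyzed in \cite{BZ} under weak coupling or monotonicity. For MV-FBSDEs, \cite{CCD} introduces a recursion over short intervals, which is tested further in \cite{AGL}. A posteriori bounds in terms of residuals appear in \cite{RSZ} and, for iterates with frozen inputs, in \cite{Zh}. The bounds studied here are instead expressed through the errors at the grid points.

Section~\ref{sec:problem} sets up the equation and the iteration. Section~\ref{sec:bounds} contains the lemma, the two error bounds and a discussion of the constant. We close in Section~\ref{sec:conclusion}.

\section{Problem Formulation}\label{sec:problem}

Let $B=(W,W^0)$ be a pair of independent $d$-dimensional Brownian motions on a filtered probability space, and let $(\mathcal F^0_t)$ be the filtration of the common noise $W^0$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix. For a process $V$ and an interval $J\subset[0,T]$, set
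\[
\|V\|_J^2=\E\int_J|V_t|^2\dd t,\qquad [V]_J^2=\E\sup_{t\in J}|V_t|^2,
\]
and omit the subscript when $J=[0,T]$. With $\Theta=(Y,Z,Z^0)$, the MV-FBSDE is
\begin{align}
\mathrm dX_t&=\mu(t,X_t,\Theta_t,S_t)\dd t+\sigma(t,X_t)\dd W_t+\sigma_0(t,X_t)\dd W^0_t,\label{eq:X}\\
\mathrm dY_t&=-f(t,X_t,\Theta_t,S_t)\dd t+Z_t^\intercal\dd W_t+(Z^0_t)^\intercal\dd W^0_t,\label{eq:Y}\\
S_t&=\cS\big(\mathcal L(X_t\mid\mathcal F^0_t)\big),\label{eq:S}
\end{align}
with $X_0=\xi\in L^2$ and $Y_T=G(X_T,S_T)$. Here $X$, $Y$ and $S$ take values in $\R^\ell$, $\R^m$ and $\R^p$.

\begin{assumption}[Lipschitz continuity]\label{asm:lip}
There are $L,L_s,L_{\cS}>0$ such that, with $K=\sqrt3\,L$, for $\psi\in\{\mu,f\}$ and all arguments,
\begin{align*}
|\psi(t,x,\theta,s)-\psi(t,x',\theta',s')|&\le L|x-x'|+K|\theta-\theta'|+L_s|s-s'|,\\
|(\sigma,\sigma_0)(t,x)-(\sigma,\sigma_0)(t,x')|&\le L|x-x'|,\\
|\cS(\nu)-\cS(\nu')|&\le L_{\cS}\,\mathcal W_2(\nu,\nu'),
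\end{align*}
where $\mathcal W_2$ is the quadratic Wasserstein distance. We put $L_m=L_sL_{\cS}$.
\end{assumption}

This follows from Assumptions 1(ii), 2 and 3 of \cite{ASJ} with the same constants, because $|y|+|z|+|z^0|\le\sqrt3\,|(y,z,z^0)|$. The rest of their Assumption 1 serves to provide a solution and plays no part in our estimates. We fix a solution $(X^\star,\Theta^\star,S^\star)$. The solution and all iterates are understood in the usual class: every component is progressively measurable with $\|\cdot\|$ finite, and the $X$ and $Y$ components have $[\,\cdot\,]$ finite.

\subsection{The Picard iteration}
We study the idealized iteration of \cite[Section 3]{ASJ}, which has no damping and no time discretization. It starts from a process $X^0$.
\begin{enumerate}
\item[(i)] For $k\ge0$, $S^k$ is given by \eqref{eq:S} with $X=X^k$, and $\Theta^k$ solves \eqref{eq:Y} with $(X,S)=(X^k,S^k)$.
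\item[(ii)] For $k\ge1$, $X^k$ solves \eqref{eq:X} from $\xi$ with $(\Theta,S)=(\Theta^{k-1},S^{k-1})$.
\end{enumerate}
The inexact solver starts from a process $\widehat X^0$ and uses network approximations $\widehat\Theta^k$ and $\widehat S^k$. For $k\ge1$, $\widehat X^k$ solves \eqref{eq:X} from $\xi$ with $(\Theta,S)=(\widehat\Theta^{k-1},\widehat S^{k-1})$. Let $\bar\varepsilon^k=[\widehat X^k-X^k]^2$. The following is Assumption 4 of \cite{ASJ}.

\begin{assumption}[Network error]\label{asm:net}
For some nondecreasing $\enet:[0,\infty)\to[0,\infty)$ and all $k\ge0$, each of
\[
[\widehat S^k-S^k]^2,\qquad[\widehat Y^k-Y^k]^2,\qquad\|\widehat Z^k-Z^k\|^2,\qquad\|\widehat Z^{0,k}-Z^{0,k}\|^2
\]
is at most $\enet(\bar\varepsilon^k)$.
\end{assumption}

\section{Error Bound Analysis}\label{sec:bounds}

\subsection{Local error bound}
For $\eta>0$, let $A(\eta)=100\,e^{(1+5K^2)\eta}$.

\begin{lemma}[Energy estimate from either endpoint]\label{lem:energy}
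Let $\mathrm dU_t=a_t\dd t+b_t\dd B_t$ on an interval $J=[u,v]$ of length $\eta>0$, and put $V=(U,b)$. Suppose that $U_u$, $a$, $b$ and $g\ge0$ are square integrable and that $|a|\le K|V|+g$. Then
\begin{equation}\label{eq:bwd}
\|V\|_J^2\le A(\eta)\big(\E|U_v|^2+\eta\|g\|_J^2\big).
\end{equation}
If in addition $|b|\le K|U|$, then
\begin{equation}\label{eq:fwd}
[U]_J^2\le A(\eta)\big(\E|U_u|^2+\eta\|g\|_J^2\big).
\end{equation}
\end{lemma}

\begin{proof}
By Doob's inequality, $[U]_J<\infty$. The local martingale in It\^o's formula for $|U|^2$ is therefore dominated by an integrable variable, since all the other terms are. Hence $n(t)=\E|U_t|^2$ is absolutely continuous, with $n'=\E[2U\cdot a+|b|^2]$.

For \eqref{eq:fwd} take the upper signs below and $r=u$. For \eqref{eq:bwd} take the lower signs and $r=v$. In both cases
\[
\pm2U\cdot a\le\tfrac12|V|^2+(2K^2+\eta^{-1})|U|^2+\eta g^2,
\qquad
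\pm|b|^2\le(1+2K^2)|U|^2-|V|^2.
\]
The first is Young's inequality. The second follows from $|V|^2=|U|^2+|b|^2$ and, for the upper sign, $|b|\le K|U|$. Put $\beta=1+4K^2+\eta^{-1}$ and $w(t)=e^{-\beta|t-r|}$, so that $e^{-\beta\eta}\le w\le1$. Adding the two inequalities gives
\[
\pm(wn)'=w\,(\pm n'-\beta n)\le-\tfrac12e^{-\beta\eta}\,\E|V|^2+\eta\,\E g^2 .
\]
The integral of the left side over $J$ is at least $-n(r)$. Thus
\[
\|V\|_J^2\le2e^{\beta\eta}Q,\qquad\text{where } Q=\E|U_r|^2+\eta\|g\|_J^2,
\]
which proves \eqref{eq:bwd}. For \eqref{eq:fwd}, start from $|U_t|\le|U_u|+\int_Jg+K\int_J|V|+|\int_u^tb\dd B|$. Cauchy--Schwarz, Doob's inequality and It\^o's isometry give
\[
[U]_J^2\le4Q+(4K^2\eta+16)\|V\|_J^2\le(4+32e)\,e^{(1+5K^2)\eta}Q\le A(\eta)Q.\qedhere
\]
\end{proof}

\subsection{Global error bound}
Fix $N\ge1$, and let $h=T/N$, $t_i=ih$ and $I_i=[t_i,t_{i+1}]$. Write $\Delta X^k=X^k-X^\star$, and likewise for the other components. The cell errors and the boundary errors, summed over the grid, are
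\[
\cE^k=\sum_{i=0}^{N-1}[\Delta X^k]_{I_i}^2,\qquad
D^k=\sum_{i=0}^{N-1}\E|\Delta X^k_{t_i}|^2,\qquad
\cT^k=\sum_{i=0}^{N-1}\E|\Delta Y^k_{t_{i+1}}|^2 .
\]
Let $\Gamma$ be any constant with
\begin{equation}\label{eq:Gamma}
\Gamma\ge\gamma(h)\coloneqq(1+2K^2+2h)\,A(h).
\end{equation}
Remark~\ref{rem:Gamma} gives a choice that depends only on $L$. Define
\[
\rho(h)=2\Gamma^2h^2(L^2+L_m^2),\qquad\lambda(h)=\rho(h)+\Gamma L_m^2h,
\]
\[
R_k(q)=q^k\cE^0+\sum_{j=1}^kq^{k-j}\big(\Gamma D^j+\Gamma^2h\,\cT^{j-1}\big).
\]
Theorems 3 and 5 of \cite{ASJ} are the case $q=\lambda(h)$ of the next result.

\begin{theorem}[Whole-interval bounds for the exact solver]\label{thm:exact}
Under Assumption~\ref{asm:lip}, for all $q\ge\rho(h)$ and $k\ge1$,
\begin{equation}\label{eq:exact}
[X^k-X^\star]^2\le R_k(q),\qquad
\|\Theta^k-\Theta^\star\|^2\le\Gamma\cT^k+2\Gamma(L^2+L_m^2)h\,R_k(q).
\end{equation}
\end{theorem}

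\begin{proof}
Write $A=A(h)$. Given $\mathcal F^0_t$, the pair $(X^k_t,X^\star_t)$ couples the two conditional laws, so $L_s\|\Delta S^k\|\le L_m\|\Delta X^k\|$. Also $\|\Delta X^k\|^2\le h\,\cE^k$.

Apply \eqref{eq:bwd} to $U=\Delta Y^k$, for which $|V|=|\Delta\Theta^k|$, with $g=L|\Delta X^k|+L_s|\Delta S^k|$. Apply \eqref{eq:fwd} to $U=\Delta X^k$ with $g=K|\Delta\Theta^{k-1}|+L_s|\Delta S^{k-1}|$. Summing over the cells $I_i$ gives, for $k\ge0$ and $k\ge1$ respectively,
\begin{align}
\|\Delta\Theta^k\|^2&\le A\big(\cT^k+2(L^2+L_m^2)h^2\cE^k\big),\label{eq:sumB}\\
\cE^k&\le A\big(D^k+2K^2h\|\Delta\Theta^{k-1}\|^2+2L_m^2h^2\cE^{k-1}\big).\label{eq:sumF}
\end{align}
By \eqref{eq:Gamma}, $A$ and $hA$ are at most $\Gamma$, while $2K^2A^2$ and $A+2K^2hA^2$ are at most $\Gamma^2$. Inserting \eqref{eq:sumB} at level $k-1$ into \eqref{eq:sumF} therefore yields
\[
\cE^k\le\rho(h)\,\cE^{k-1}+\Gamma D^k+\Gamma^2h\,\cT^{k-1}.
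\]
Hence $[\Delta X^k]^2\le\cE^k\le R_k(q)$. The second bound now follows from \eqref{eq:sumB}.
\end{proof}

\subsection{The inexact solver}
The processes $\widehat X^k$ and $X^k$ start at the same point, so they can be compared without a grid. Set
\[
C_*=2TA(T)\big(K^2(T+2)+L_s^2T\big),\qquad
C_N=Nh\,(h+2+L_s^2)\,\frac{\Gamma(\Gamma^N-1)}{\Gamma-1}.
\]
Theorems 7 and 9 of \cite{ASJ} are the case $q=\lambda(h)<1$, $C=C_N$ of the next result.

\begin{theorem}[Whole-interval bounds for the inexact solver]\label{thm:inexact}
We have $C_*\le C_N$. Under Assumptions~\ref{asm:lip} and~\ref{asm:net}, let $q\ge\rho(h)$ and $C\ge C_*$, and let $\varphi^{\circ k}$ be the $k$-th iterate of $\varphi=C\enet$. Then, for all $k\ge1$,
\begin{align*}
[\widehat X^k-X^\star]^2&\le2R_k(q)+2\varphi^{\circ k}(\bar\varepsilon^0),\\
\|\widehat\Theta^k-\Theta^\star\|^2&\le2\Gamma\cT^k+4\Gamma(L^2+L_m^2)h\,R_k(q)+2(T+2)\,\enet\big(\varphi^{\circ k}(\bar\varepsilon^0)\big).
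\end{align*}
\end{theorem}

\begin{proof}
Assumption~\ref{asm:net} gives
\begin{equation}\label{eq:net}
\|\widehat\Theta^k-\Theta^k\|^2\le(T+2)\,\enet(\bar\varepsilon^k),\qquad
\|\widehat S^k-S^k\|^2\le T\enet(\bar\varepsilon^k).
\end{equation}
Apply \eqref{eq:fwd} on $[0,T]$ to $U=\widehat X^k-X^k$ with $g=K|\widehat\Theta^{k-1}-\Theta^{k-1}|+L_s|\widehat S^{k-1}-S^{k-1}|$. Since $U_0=0$,
\[
\bar\varepsilon^k\le TA(T)\|g\|^2\le C_*\enet(\bar\varepsilon^{k-1})\le\varphi(\bar\varepsilon^{k-1}).
\]
As $\varphi$ is nondecreasing, $\bar\varepsilon^k\le\varphi^{\circ k}(\bar\varepsilon^0)$. Both bounds follow from this, \eqref{eq:exact}, \eqref{eq:net} and $|x+y|^2\le2|x|^2+2|y|^2$.

It remains to compare the constants. We have $T=Nh$ and $A(T)\le A(h)^N$, and Bernoulli's inequality gives $2N(K^2+h)\le(1+2K^2+2h)^N$. Thus
\[
C_*\le TA(h)^N\,2N(K^2+h)\,(h+2+L_s^2)\le T(h+2+L_s^2)\,\Gamma^N\le C_N.\qedhere
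\]
\end{proof}

\subsection{The stability constant}
In \cite{ASJ}, $\Gamma$ is an unspecified function of $L$ for which the two imported estimates hold. We check that \eqref{eq:Gamma} supplies such a constant wherever one can exist.

\begin{remark}[Choice of $\Gamma$]\label{rem:Gamma}
The function $\gamma$ is increasing, so $\Gamma=\gamma(h_0)$ serves for all $h\le h_0$, independently of $T$, $N$, $k$, $L_s$ and $L_{\cS}$. With $h_0=\max\{1,1/L\}$, it depends only on $L$. This choice covers every mesh with $\lambda(h)<1$, because $\lambda(h)\ge2L^2h^2$. The choice $h_0=T$ covers every $N\ge1$.

The two imported estimates themselves also hold with our $\Gamma$. To compare processes $(X,\Theta,S)$ and $(X',\Theta',S')$ on a cell, take
\[
g=K|\Theta-\Theta'|+|\mu(\cdot,X,\Theta,S)-\mu(\cdot,X,\Theta,S')|
\]
in \eqref{eq:fwd} and $g=|f(\cdot,X,\Theta,S)-f(\cdot,X',\Theta,S')|$ in \eqref{eq:bwd}, and use $\max\{1,2K^2,2h\}A(h)\le\Gamma$.
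\end{remark}

\begin{remark}[Necessity and sharpness]
An upper bound on $h$ is implicit in the statement that $\Gamma$ depends only on $L$, and no proof can avoid it. In dimension one, let $\mu=x+s$, let $\cS$ be the mean, and let $\sigma$, $\sigma_0$, $f$, $G$ and $\xi$ vanish. Then $L=L_m=1$ and the solution is zero. Take $N=1$ and $X^0_t=t$, so that $X^1_t=e^t-1-t$ and $D^1=\cT^0=0$. The first bound in \eqref{eq:exact} for $k=1$ reads
\[
(e^h-1-h)^2\le q\,h^2 .
\]
For $q=\lambda(h)$ and any fixed $\Gamma$, this fails as $h\to\infty$. It also forces $q\ge h^2/4$, so the order of $\rho(h)$ as $h\to0$ cannot be improved uniformly in $T$ and $N$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The whole-interval bounds of \cite{ASJ} follow from three applications of Lemma~\ref{lem:energy}. Since $C_*$ does not depend on $N$, refining the grid lowers the multiplier without amplifying the network error, which removes the trade-off described in \cite[Remark 8]{ASJ}. Like the original bounds, ours carry the boundary errors $D^j$ and $\cT^j$ on the right side, and so do not by themselves imply that the iteration converges. We have not revisited the separate H\"older estimates for quantile interactions in \cite[Section 3.4]{ASJ}.

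\end{document}
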